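\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{Universal approximation theorem for deep narrow neural networks with monotone activation functions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We determine which continuous monotone, or piecewise monotone, activation functions make networks of bounded width and arbitrary depth universal approximators. Apart from affine functions, the only exceptions are those for which every interval contains an interval of constancy of a fixed relative length. For such activations, the Cantor function among them, the width must grow as a power of the inverse error, whatever the depth. For all others, width $n+m+2$ suffices for $n$ inputs and $m$ outputs, with no differentiability assumption.

\bigskip

\begin{center}
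{\large \textbf{1. Introduction}}
\end{center}

A feedforward neural network can be enlarged by adding neurons to its layers or by adding layers. Classical approximation theory follows the first route, while deep learning relies heavily on the second. The two routes place different demands on the activation function. In a wide network, all neurons of the first layer read the input directly. In a deep narrow network, the input must survive a long sequence of nonlinear transformations before most neurons can use it.

A network with $n$ inputs, $m$ outputs and a continuous \textit{activation function} $\sigma:\mathbb{R}\to\mathbb{R}$ evaluates a map
\begin{equation*}
W_{L}\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_{0}:\mathbb{R}^{n}\to\mathbb{R}^{m},\tag{1.1}
\end{equation*}
where the $W_{i}$ are affine and $\sigma$ acts on each coordinate. The number $L\geq1$ of hidden layers is its \textit{depth}, and the largest number of neurons in a hidden layer is its \textit{width}. We write $\mathcal{N}_{k}^{n,m}(\sigma)$ for the set of networks (1.1) of width at most $k$ and any depth.

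When the width is unrestricted, the admissible activations have long been known. Cybenko \cite{Cyb} and Funahashi \cite{Fun} proved that one hidden layer gives density for continuous sigmoidal activations. Leshno, Lin, Pinkus and Schocken \cite{Leshno} proved that, for continuous $\sigma$, the span of the functions $\sigma(\mathbf{w}\cdot\mathbf{x}+b)$ is dense in $C(K)$ for all compact $K\subset\mathbb{R}^{n}$ if and only if $\sigma$ is not a polynomial. No smoothness is involved in these theorems.

Networks of bounded width were first studied for the ReLU activation \cite{HS,Lu}. The basic result for general activations is due to Kidger and Lyons \cite[Theorem 3.2]{KL}. It states that $\mathcal{N}_{n+m+2}^{n,m}(\sigma)$ is dense in $C(K,\mathbb{R}^{m})$ if $\sigma$ is continuous, not affine, and continuously differentiable with nonzero derivative at some point. The derivative allows a single neuron to imitate the identity map, and hence to pass a value to the next layer. Kidger and Lyons also treated certain nowhere differentiable activations for which this imitation remains possible. Much further work concerns the smallest sufficient width (see, e.g., \cite{Cai,CW,Hwang,John,Park,Shin}). To our knowledge, it has remained open whether every continuous non-affine activation is universal at some bounded width, and if not, which ones are. This includes the monotone sigmoidal functions of the earliest density theorems.

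In this paper we answer the first question in the negative, and we answer the second for all \textit{piecewise monotone} activations. By this we mean that $\mathbb{R}$ is a union of finitely many intervals on each of which $\sigma$ is nondecreasing or nonincreasing. The answer involves the following property. Here and below, intervals have positive length, and $|J|$ is the length of $J$.

We call $\sigma$ \textit{uniformly flat} on an interval $I$ if there is $c\in(0,1)$ such that every compact interval $J\subset I$ contains an interval of length $c|J|$ on which $\sigma$ is constant. If $I$ is not mentioned, then $I=\mathbb{R}$. In geometric language, the set of points at which $\sigma$ is not locally constant is porous. We prove that a continuous, piecewise monotone, non-affine activation behaves in one of two ways.

\begin{itemize}
\item If it is not uniformly flat, then width $n+m+2$ suffices for every accuracy. This covers activations for which a single neuron cannot approximate the identity.

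\item If it is uniformly flat, then no bounded width suffices. The width needed to approximate Lipschitz functions within $\varepsilon$ is at least of order $\varepsilon^{-\beta}$ for some $\beta>0$, and every $\beta\in(0,1)$ occurs as the exact exponent.
\end{itemize}

For activations that are not piecewise monotone we obtain a necessary condition and a sufficient condition, but not a classification.

Some ingredients of the proof come from earlier work. The division of a layer into neurons that store the input, neurons that collect the output and one working neuron is the register model of \cite{KL}. Building the output from running maxima is related to the max-min strings of Hanin and Sellke \cite{HS}. Shin, Kim, Hwang and Park \cite{Shin} use step functions produced by networks of width one, together with an approximate identity. Our construction has no identity neurons. The stored input is distorted in every layer, and we control only the lengths of the images of finitely many intervals. The distortion of the output is compensated by designing the network from its last layer backwards.

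Regularity assumptions also appear in characterizations for other architectures. Geuchen, Jahn and Matt \cite{GJM} classified the universal activations of deep narrow complex-valued networks among continuous functions with a nonzero real derivative at some point. Kratsios et al.\ \cite{Krat} showed that non-affinity characterizes universality for general feedforward models with definable nonlinearities, a class that excludes singular functions. In Section 3 we extend our criterion to narrow complex- and hypercomplex-valued networks with split activations.

\bigskip

\begin{center}
{\large \textbf{2. Main result}}
\end{center}

The only results on neural networks that we use are the theorems of \cite{Leshno} and \cite{KL} stated above. Both are needed only in Step 2 of the proof.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $\sigma:\mathbb{R}\to\mathbb{R}$ be continuous and let $n,m\in\mathbb{N}$.}

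\textit{(i) If $\sigma$ is affine or uniformly flat, then $\mathcal{N}_{k}^{n,m}(\sigma)$ is not dense in $C([0,1]^{n},\mathbb{R}^{m})$ for any $k$.}

\textit{(ii) Assume that $\sigma$ is not affine and that there is an interval $I$ on which $\sigma$ is monotone and not uniformly flat. Then $\mathcal{N}_{n+m+2}^{n,m}(\sigma)$ is dense in $C(K,\mathbb{R}^{m})$ for every compact $K\subset\mathbb{R}^{n}$. If $\sigma$ is not a polynomial, width $n+m+1$ suffices.}

\textit{In particular, for piecewise monotone $\sigma$, networks of some bounded width are dense in $C([0,1]^{n},\mathbb{R}^{m})$ if and only if $\sigma$ is neither affine nor uniformly flat.}

\bigskip

\textbf{Proof.} If $\sigma$ is uniformly flat with constant $c$ on each of $p$ intervals covering $\mathbb{R}$, then it is uniformly flat on $\mathbb{R}$ with constant $c/p$. Thus the last assertion follows from (i) and (ii). We prove these in six steps.

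\textit{Step 1: Proof of (i).} An affine activation gives only affine maps. Let $\sigma$ be uniformly flat with constant $c$. Restrict a network of width $k$ to the segment $\{(t,0,\dots,0):0\leq t\leq1\}$. Its first hidden layer consists of functions $\sigma(w_{i}t+b_{i})$, $i=1,\dots,k$.

Starting from $J_{0}=[0,1]$, choose intervals $J_{i}\subset J_{i-1}$ with $|J_{i}|=c|J_{i-1}|$ such that the $i$-th function is constant on $J_{i}$. This is trivial if $w_{i}=0$. Otherwise we apply the definition of flatness to $w_{i}J_{i-1}+b_{i}$. The whole network is then constant on $J_{k}$. Hence its first output differs from the function $x_{1}$ by at least $c^{k}/2$ at some point.

\bigskip

\textit{Step 2: The case when $\sigma$ has a finite nonzero derivative at some point $a$.} If $\sigma$ is a non-affine polynomial, the theorem of Kidger and Lyons applies. For other $\sigma$ we repeat their argument, which needs only the existence of $\sigma'(a)\neq0$.

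By \cite{Leshno}, each component of the target can be approximated by a finite sum of terms $c\,\sigma(\mathbf{w}\cdot\mathbf{x}+b)$. Compute one term in each layer, keep $\mathbf{x}$ in $n$ identity neurons, and keep the partial sums in $m$ further identity neurons. Now replace each identity neuron by
\begin{equation*}
t\mapsto\frac{\sigma(a+ht)-\sigma(a)}{h\sigma'(a)}.
\end{equation*}
As $h\to0$, this function tends to $t$ uniformly on compact sets. The resulting networks have width $n+m+1$ and converge uniformly on $K$ to the chosen sums.

In the rest of the proof we assume that no such point $a$ exists. Note that $\sigma$ is not constant on $I$. There are two possibilities.

\begin{itemize}
\item \textbf{Case A:} $\sigma$ is constant on some subinterval of $I$.

\item \textbf{Case B:} $\sigma$ is strictly monotone on $I$. Then $\sigma$ is not Lipschitz on any subinterval of $I$, since a nonconstant Lipschitz function has a nonzero derivative somewhere.
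\end{itemize}

\bigskip

\textit{Step 3: Step functions of width one.} For $a,b\in I$, in either order, with $\sigma(a)\neq\sigma(b)$, put
\begin{equation*}
\sigma_{a,b}(t)=\frac{\sigma(a+(b-a)t)-\sigma(a)}{\sigma(b)-\sigma(a)},\qquad 0\leq t\leq1.
\end{equation*}
We call these functions \textit{links}. A composition of $L\geq1$ links is a \textit{chain of length $L$}. Every chain is a continuous nondecreasing map of $[0,1]$ onto itself, and it is computed by one neuron in each of $L$ consecutive layers. If $g$ is a link, then so is $1-g(1-t)$, as one sees by interchanging $a$ and $b$.

We claim that for all $0<u<v<1$ and $\delta>0$ there is a chain $\psi$ with
\begin{equation*}
\psi(u)\leq\delta,\qquad\psi(v)\geq1-\delta,\tag{2.1}
\end{equation*}
and that in Case A it can always be taken of length 2.

In Case A, a maximal interval of constancy in $I$ has an endpoint $e$ in the interior of $I$. Given $u\in(0,1)$, take $a$ in this interval of constancy and $b\in I$ on the other side of $e$, so that $a+(b-a)u=e$. The link $g_{u}=\sigma_{a,b}$ vanishes exactly on $[0,u]$. Put $v'=\min\{g_{u}(v),1/2\}>0$. The chain
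\begin{equation*}
\psi(t)=1-g_{1-v'}\bigl(1-g_{u}(t)\bigr)
\end{equation*}
has length 2 and satisfies $\psi(u)=0$, $\psi(v)=1$.

In Case B, let $\kappa>0$ be the supremum of $\psi(v)-\psi(u)$ over all chains. It suffices to show that $\kappa=1$. Assume $\kappa<1$. Choose chains $\psi_{j}$ such that $\psi_{j}(u)\to u_{*}$ and $\psi_{j}(v)\to v_{*}$, where $v_{*}-u_{*}=\kappa$. For every link $g$, the compositions $g\circ\psi_{j}$ are chains, and therefore $g(v_{*})-g(u_{*})\leq\kappa$. In other words, for every $J=[a,b]\subset I$ the subinterval $J'=a+(b-a)[u_{*},v_{*}]$ satisfies
\begin{equation*}
|J'|=\kappa|J|,\qquad|\sigma(J')|\leq\kappa|\sigma(J)|.\tag{2.2}
\end{equation*}

Fix $J$ and $\tau>0$ such that $J+t\subset I$ for $0\leq t\leq\tau$. Let $J_{j}$ be the $j$-th iterate of $J$ under the operation $J\mapsto J'$, and let $q$ be the common point of these nested intervals. The operation commutes with translations, so (2.2) gives
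\begin{equation*}
|J_{j}|=\kappa^{j}|J|,\qquad|\sigma(J_{j}+t)|\leq C\kappa^{j}\quad(0\leq t\leq\tau),
\end{equation*}
with $C$ independent of $j$ and $t$. For $0\leq t<t'\leq\tau$, the interval $[q+t,q+t']$ is covered by at most $(t'-t)/|J_{j}|+2$ such translates of $J_{j}$. Hence
\begin{equation*}
|\sigma(q+t')-\sigma(q+t)|\leq\frac{C}{|J|}(t'-t)+2C\kappa^{j}.
\end{equation*}
Letting $j\to\infty$, we find that $\sigma$ is Lipschitz on $[q,q+\tau]$. This contradiction proves (2.1).

\bigskip

\textit{Step 4: Storing the input.} Fix $N\geq2$ and put $G_{j}=[(j-1)/N,j/N]$ for $j=1,\dots,N$. We construct links $\gamma_{1},\gamma_{2},\dots$ and numbers $1>\theta_{0}\geq\theta_{1}\geq\dots>0$ such that the maps $\varphi_{0}(t)=t$ and $\varphi_{l}=\gamma_{l}\circ\varphi_{l-1}$ satisfy
\begin{equation*}
|\varphi_{l}(G_{j})|\geq\theta_{l}\qquad(l\geq0,\ 1\leq j\leq N).\tag{2.3}
\end{equation*}
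In Case B we achieve this with $\theta_{l}$ \textit{independent of $l$}.

In Case A, put $\theta_{0}=1/N$ and suppose that $\varphi_{l}$ and $\theta_{l}$ have been found. Since $\sigma$ is not uniformly flat on $I$, there is a link $\gamma_{l+1}$ which is not constant on any interval of length $\theta_{l}$. Then all $\varphi_{l+1}(G_{j})$ have positive length, and we can choose $\theta_{l+1}$.

In Case B, affine changes of the argument and of the value of $\sigma$ alter neither the networks nor the links. So we may assume that $[0,2]\subset I$, that $\sigma$ increases on $I$, and that $\sigma(2)-\sigma(0)=1$. We first show that, for each $\rho\in(0,1]$, all sufficiently small $\tau>0$ have the following property:

\begin{quote}
$(P_{\rho})$ Every compact interval $B\subset[0,2]$ of length $\rho$ contains a compact interval $B'$ of length $\tau/2$ such that $\sigma(t+\tau)-\sigma(t)\geq\tau$ for all $t\in B'$.
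\end{quote}

Divide $[0,2]$ into finitely many cells of length at most $\rho/2$. Every $B$ contains a cell. Since $\sigma$ is not Lipschitz on any subinterval, the interior of each cell contains an interval $[a,b]$ with $\sigma(b)-\sigma(a)\geq4(b-a)$. Fix these intervals. Let $\tau$ be smaller than their lengths and than their distances to the endpoints of the cells.

Each $[a,b]$ is covered by at most $4(b-a)/\tau$ intervals $[y,y+\tau/2]$ with $y\in[a,b]$. On one of them $\sigma$ increases by at least $\tau$. For this $y$, the interval $B'=[y-\tau/2,y]$ lies in the cell. Moreover, for $t\in B'$ the interval $[t,t+\tau]$ lies in the cell and contains $[y,y+\tau/2]$. This proves $(P_{\rho})$.

Put $\tau_{0}=2$, and choose successively $\tau_{1},\dots,\tau_{N}\in(0,1/N]$ so that $\tau_{j}$ has property $(P_{\rho})$ with $\rho=\tau_{j-1}/2$. We show by induction on $l$ that the links can be chosen with
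\begin{equation*}
|\varphi_{l}(G_{j})|\geq\tau_{j}\qquad(1\leq j\leq N).\tag{2.4}
\end{equation*}
This holds for $l=0$. Suppose that $\varphi_{l}(G_{j})\supset[p_{j},p_{j}+\tau_{j}]$ for all $j$. Start with $B_{0}=[0,1]$, and for $j=1,\dots,N$ apply the property of $\tau_{j}$ to the interval $B_{j-1}+p_{j}\subset[0,2]$. We obtain nested intervals $B_{j}\subset B_{j-1}$ of length $\tau_{j}/2$ such that
\begin{equation*}
\sigma(b+p_{j}+\tau_{j})-\sigma(b+p_{j})\geq\tau_{j}\qquad\text{for all }b\in B_{j}.
\end{equation*}
Take $b\in B_{N}$ and $\gamma_{l+1}=\sigma_{b,b+1}$. The denominator of this link is at most 1, so (2.4) holds for $l+1$. Thus (2.3) holds with $\theta_{l}=\min_{j}\tau_{j}$.

\bigskip

\textit{Step 5: Detecting a cube.} Let us say that a function of $\mathbf{x}\in[0,1]^{n}$ is \textit{available at time $l$} if it is an affine function of the outputs of the $l$-th hidden layer, or of $\mathbf{x}$ itself when $l=0$. If $y$ is available at time $l$ and takes values in $[0,1]$, then for any link $g$ one neuron makes $g(y)$ available at time $l+1$. We reserve $n$ neurons in every layer to keep $\varphi_{l}(x_{1}),\dots,\varphi_{l}(x_{n})$ available at each time $l$.

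Let $Q=G_{j_{1}}\times\dots\times G_{j_{n}}$. Denote by $Q^{*}$ the set of points of $[0,1]^{n}$ within distance $1/N$ of $Q$ in the maximum norm. We claim that for every $\eta\in(0,1)$ there is an integer $D(\eta)$ with the following property. Starting at \textit{any} time $l$ and using one additional neuron per layer, we can make available at time $l+D(\eta)$ a function $A$ such that
\begin{equation*}
0\leq A\leq1,\qquad A\geq1-\eta\ \text{ on }Q,\qquad A\leq\eta\ \text{ outside }Q^{*}.\tag{2.5}
\end{equation*}

First, there is an integer $L$, independent of $l$, such that for $\delta=\eta\,\theta_{l+2nL}/24$ some chain $\psi$ of length $L$ satisfies
\begin{equation*}
\psi(1/2-\delta)\leq\delta,\qquad\psi(1/2+\delta)\geq1-\delta.
\end{equation*}
Indeed, in Case A we take $L=2$, and in Case B the number $\delta$ depends on neither $l$ nor $L$. Put $D(\eta)=2nL$.

We perform $2n$ tests, one for each face of $Q$, each taking $L$ layers. Suppose that a test begins at time $l'$. For the lower face in the $i$-th coordinate, put $s=\varphi_{l'}(x_{i})-p$, where $p$ is the midpoint of $\varphi_{l'}(G_{j_{i}-1})$. For the upper face, put $s=p-\varphi_{l'}(x_{i})$, where $p$ is the midpoint of $\varphi_{l'}(G_{j_{i}+1})$. If the neighboring interval does not exist, put $s=1$.

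In all cases $s$ is available at time $l'$ and $|s|\leq1$. By (2.3) and monotonicity, $s\geq12\delta$ in every test if $\mathbf{x}\in Q$, and $s\leq-12\delta$ in at least one test if $\mathbf{x}\notin Q^{*}$.

Start with $A=1$, and in each test replace $A$ by
\begin{equation*}
\psi\left(\frac{1}{2}+\frac{s-2(1-A)}{6}\right).
\end{equation*}
The argument of $\psi$ lies in $[0,1]$. If $A\geq1-\delta$ and $s\geq12\delta$, it is at least $1/2+\delta$, so the new value is at least $1-\delta$. If $s\leq-12\delta$ or $A\leq\delta$, it is at most $1/2-\delta$, since $\delta\leq1/24$. The new value is then at most $\delta$. As $\delta\leq\eta$, we have (2.5) after the last test.

\bigskip

\textit{Step 6: Assembling the output.} By the Tietze theorem and affine changes of the input and output variables, we may assume that $K=[0,1]^{n}$ and that the components $f_{1},\dots,f_{m}$ of the target take values in $[0,1]$ and have maximum 1. Let $0<\varepsilon<1$. Choose $N\geq2$ so that each component changes by at most $\varepsilon$ between points at distance at most $2/N$. We use Steps 4 and 5 with this $N$.

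Let $f$ be one component, and let $H$ be any continuous nondecreasing map of $[0,1]$ onto itself. We show that there is an integer $T$ with the following property. Starting at any time $l$ and using two additional neurons per layer, we can make available at time $l+T$ a function $y$ with values in $[0,1]$ such that
\begin{equation*}
|H(y(\mathbf{x}))-f(\mathbf{x})|\leq3\varepsilon\qquad\text{for all }\mathbf{x}\in[0,1]^{n}.\tag{2.6}
\end{equation*}

Enumerate the $R=N^{n}$ cubes as $Q_{1},\dots,Q_{R}$ so that the numbers $c_{r}=\max_{Q_{r}}f$ are nondecreasing. Put $h_{0}=0$ and $h_{r}=(1-\varepsilon)c_{r}+\varepsilon r/R$. Then
\begin{equation*}
0=h_{0}<h_{1}<\dots<h_{R}=1,\qquad|f-h_{r}|\leq2\varepsilon\ \text{ on }Q_{r}^{*}.\tag{2.7}
\end{equation*}

We define, by descending induction from $H_{R}=H$, continuous nondecreasing functions $H_{r}$ on $[0,1]$ with $H_{r}(0)=0$ and $H_{r}(1)=h_{r}$. Given $H_{r}$ with $r\geq1$, make the following choices in order.

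\begin{enumerate}
\item By (2.1) with $u=1/8$ and $v=1/4$, choose a chain $\psi_{r}$ such that $\Phi_{r}=H_{r}\circ\psi_{r}$ satisfies $\Phi_{r}(1/4)\geq\max\{h_{r-1},h_{r}-\varepsilon\}$.

\item By the intermediate value theorem, choose $\lambda_{r}\in[0,1/4]$ with $\Phi_{r}(\lambda_{r})=h_{r-1}$.

\item Choose $\eta_{r}\in(0,1/2]$ such that $\Phi_{r}$ changes by at most $\varepsilon/R$ on every interval of length $\eta_{r}$.

\item Choose any chain $\chi_{r}$ of length $D(\eta_{r})$.
\end{enumerate}

Then put $H_{r-1}(t)=\Phi_{r}(\lambda_{r}\chi_{r}(t))$. None of these choices depends on the starting time, because $D(\eta)$ does not.

The network now runs through $R$ stages in increasing order, beginning with $y_{0}=0$. During the first $D(\eta_{r})$ layers of stage $r$, one neuron per layer applies $\chi_{r}$ to $y_{r-1}$. At the same time the other neuron computes a function $A_{r}$ satisfying (2.5) for $Q_{r}$ and $\eta_{r}$. In the remaining layers of the stage, one neuron per layer computes
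\begin{equation*}
y_{r}=\psi_{r}\bigl(\lambda_{r}\chi_{r}(y_{r-1})+A_{r}/2\bigr).
\end{equation*}
Let $T$ be the total number of layers in these stages, and put $y=y_{R}$.

For $z_{r}=H_{r}(y_{r})$ we have
\begin{equation*}
z_{r-1}=\Phi_{r}\bigl(\lambda_{r}\chi_{r}(y_{r-1})\bigr),\qquad z_{r}=\Phi_{r}\bigl(\lambda_{r}\chi_{r}(y_{r-1})+A_{r}/2\bigr).
\end{equation*}
By (2.5) and choices 1 and 3, it follows that
\begin{equation*}
z_{r-1}\leq z_{r}\leq h_{r},\qquad z_{r}\geq h_{r}-\varepsilon\ \text{ on }Q_{r},\qquad z_{r}\leq z_{r-1}+\varepsilon/R\ \text{ outside }Q_{r}^{*}.
\end{equation*}
Given $\mathbf{x}$, choose $r$ with $\mathbf{x}\in Q_{r}$, and let $r'$ be the largest index with $\mathbf{x}\in Q_{r'}^{*}$. Using (2.7), we obtain
\begin{equation*}
f(\mathbf{x})-3\varepsilon\leq h_{r}-\varepsilon\leq z_{R}(\mathbf{x})\leq h_{r'}+\varepsilon\leq f(\mathbf{x})+3\varepsilon.
\end{equation*}
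This is (2.6).

It remains to combine the components. Apply the construction to $f_{m}$ with $H(t)=t$, and call its duration $T_{m}$. For $i=m-1,\dots,1$, apply it to $f_{i}$ with $H$ equal to a chain of length $T_{i+1}+\dots+T_{m}$, and call its duration $T_{i}$. Run these constructions in the order $i=1,\dots,m$. Once the $i$-th is finished, one neuron per layer applies the corresponding chain $H$ to its result.

At time $T_{1}+\dots+T_{m}$, all $m$ components are available with error at most $3\varepsilon$. Each layer contains at most $n+(m-1)+2=n+m+1$ neurons. The theorem is proved.

\bigskip

\textbf{Remark 2.2.} Suppose only that $\sigma$ is monotone and nonconstant on $I$, and constant on some subinterval of $I$. The chains of length 2 in Step 3 still exist. Steps 5 and 6 therefore remain valid for any continuous nondecreasing maps $\gamma_{l}:[0,1]\to[0,1]$ for which all $\varphi_{l}(G_{j})$ have positive length. If every $\gamma_{l}$ is computed by one hidden layer of $k$ neurons, the resulting network has width at most $nk+m+1$.

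\bigskip

\textbf{Remark 2.3.} The last assertion of Theorem 2.1 fails if infinitely many intervals of monotonicity are allowed. To see this, we first record a standard counting property of porous sets (cf.\ \cite{Luu}). Let $\sigma$ be uniformly flat on a compact interval $J$ with constant $c$, and let $q\geq2/c$ be an integer. Then $\sigma$ is constant on at least one of the $q$ equal parts of $J$. By induction,
\begin{equation*}
\sigma\text{ is nonconstant on at most }(q-1)^{j}\text{ of the }q^{j}\text{ equal parts of }J.\tag{2.8}
\end{equation*}

Now let $\sigma(t)=\mathcal{C}(\operatorname{dist}(t,2\mathbb{Z}))$, where $\mathcal{C}$ is the Cantor function. Being periodic and nonconstant, $\sigma$ is not uniformly flat. It is, however, uniformly flat with a common constant on all intervals of length at most 2 (see the proof of Corollary 3.2). By (2.8) and periodicity, for every $k$ there is $M$ with the following property: on each bounded interval $J$, the function $\sigma$ takes at most $M$ values outside a set of measure $|J|/(2k)$.

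Hence a first layer of $k$ neurons takes at most $M^{k}$ values on a subset of $[0,1]$ of measure at least $1/2$. It is therefore constant on a set of measure at least $M^{-k}/2$. No network of width $k$ approximates the function $t$ on $[0,1]$ with error less than $M^{-k}/4$.

\bigskip

\begin{center}
{\large \textbf{3. Some corollaries}}
\end{center}

We now apply Theorem 2.1 to particular classes of activations, and then determine how fast the width must grow when it cannot stay bounded. The first corollary is immediate from part (ii).

\bigskip

\textbf{Corollary 3.1.} \textit{Let $\sigma$ be continuous, not affine, and strictly monotone on some interval. Then $\mathcal{N}_{n+m+2}^{n,m}(\sigma)$ is dense in $C(K,\mathbb{R}^{m})$ for every compact $K\subset\mathbb{R}^{n}$.}

\bigskip

An example is the singular function studied by Salem \cite{Salem}. It is the distribution function of $\sum_{i\geq1}\xi_{i}2^{-i}$, where the digits $\xi_{i}\in\{0,1\}$ are independent and equal 1 with probability $p\in(0,1)$, $p\neq1/2$. It is continuous, and strictly increasing on $[0,1]$.

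For this activation, no sequence of functions $a\sigma(wt+b)+c$ converges uniformly to $t$ on $[0,1]$. Indeed, $\sigma$ is constant on each side of $[0,1]$. So along such a sequence, $wt+b$ would eventually map some subinterval of $[0,1]$ of length at least $1/8$ onto a dyadic subinterval of $[0,1]$. The increments over its two halves would be in the ratio $p:(1-p)$, in some order, which contradicts uniform convergence. Thus the method of Step 2 cannot be applied to this example.

\bigskip

\textbf{Corollary 3.2.} \textit{Let $\mathcal{C}$ be the Cantor function, extended by 0 to the left of $[0,1]$ and by 1 to the right. Then $\mathcal{N}_{k}^{n,m}(\mathcal{C})$ is not dense in $C([0,1]^{n},\mathbb{R}^{m})$, nor in $L_{p}([0,1]^{n},\mathbb{R}^{m})$, for any $k$ and any $1\leq p<\infty$.}

\bigskip

\textbf{Proof.} Let $J$ be a compact interval. If a component of $J\setminus[0,1]$ has length at least $|J|/3$, then $\mathcal{C}$ is constant on it. Otherwise $J\cap[0,1]$ has length at least $|J|/3$ and contains a triadic interval of length at least $|J|/18$. The function $\mathcal{C}$ is constant on the middle third of this interval. So $\mathcal{C}$ is uniformly flat with $c=1/54$, and Theorem 2.1 applies.

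For the second assertion, apply Step 1 on every segment parallel to the first axis and use Fubini's theorem. The first output of the network is at distance at least $c^{2k}/4$ from $x_{1}$ in $L_{1}$, and hence in $L_{p}$. \hfill$\square$

\bigskip

Note that $\mathcal{C}$ is a continuous monotone sigmoidal function, so shallow networks with this activation are universal. The $L_{p}$ argument works for every uniformly flat function. Consequently, the criterion for piecewise monotone activations is the same in $L_{p}$ as in the uniform norm.

In the next two corollaries we fix $n$. Let $w_{\sigma}(\varepsilon)$ denote the least $k$ such that every function $f:[0,1]^{n}\to\mathbb{R}$ that is 1-Lipschitz for the maximum norm is uniformly within $\varepsilon$ of an element of $\mathcal{N}_{k}^{n,1}(\sigma)$. It turns out that slow growth of $w_{\sigma}$, such as logarithmic growth, is impossible.

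\bigskip

\textbf{Corollary 3.3.} \textit{Let $\sigma$ be continuous, piecewise monotone and not affine. If $\sigma$ is not uniformly flat, then $w_{\sigma}(\varepsilon)\leq n+3$ for all $\varepsilon>0$. Otherwise there are $\beta,C_{1},C_{2}>0$ such that}
\begin{equation*}
C_{1}\varepsilon^{-\beta}\leq w_{\sigma}(\varepsilon)\leq C_{2}\varepsilon^{-1}\qquad(0<\varepsilon<1/2).
\end{equation*}

\textbf{Proof.} The first statement follows from Theorem 2.1. Let $\sigma$ be uniformly flat and take $q$ as in (2.8). If $k(q-1)^{j}<q^{j}$, then all $k$ neurons of the first layer are constant on one of the $q^{j}$ equal parts of the segment in Step 1. The error for $f=x_{1}$ is then at least $q^{-j}/2$. Taking the largest $j$ with $q^{-j}>2\varepsilon$, we get
\begin{equation*}
w_{\sigma}(\varepsilon)\geq\left(\frac{q}{q-1}\right)^{j}\geq(2q\varepsilon)^{-\beta},\qquad\beta=1-\log_{q}(q-1).
\end{equation*}

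For the upper bound, let $I$ be an interval on which $\sigma$ is monotone and nonconstant. It contains an interval of constancy, so Remark 2.2 applies. Let $\gamma_{l+1}$ be the average of the $N$ links $g_{u}$ from Step 3, where $u$ runs over the midpoints of the intervals $\varphi_{l}(G_{j})$. This average is nonconstant on each of these intervals.

After adding a constant, a 1-Lipschitz function has values in $[0,1]$ and maximum 1. For $N\geq3$ we may therefore use Step 6 with $2/N$ in place of $\varepsilon$. It gives $w_{\sigma}(6/N)\leq nN+2$. \hfill$\square$

\bigskip

\textbf{Corollary 3.4.} \textit{For every $\alpha\in(0,1)$ there are a nondecreasing sigmoidal function $\sigma$, H\"{o}lder continuous of order $\alpha$, and constants $C_{1},C_{2}>0$ such that}
\begin{equation*}
C_{1}\varepsilon^{-(1-\alpha)}\leq w_{\sigma}(\varepsilon)\leq C_{2}\varepsilon^{-(1-\alpha)}\qquad(0<\varepsilon<1/2).
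\end{equation*}

\textbf{Proof.} Put $S=\{i\geq1:\lfloor\alpha i\rfloor>\lfloor\alpha(i-1)\rfloor\}$. This set has $\lfloor\alpha j\rfloor$ elements in $[1,j]$. Let $\sigma$ be the distribution function of $X=\sum_{i\in S}\xi_{i}2^{-i}$, where the $\xi_{i}$ are independent and uniform on $\{0,1\}$. Since $S$ is infinite, $X$ has no atoms.

For $p\geq0$, a \textit{cylinder of order $p$} is an interval $[x,x+2^{-p}]$, where $x$ is a possible value of $\sum_{i\in S,\,i\leq p}\xi_{i}2^{-i}$. For $p<0$, the only cylinder is $[0,2^{-p}]$. The cylinders of each order cover the support of $X$. An interval of length at most $2^{-p}$ meets at most three cylinders of order $p$. For $p\geq0$ each of them has probability $2^{-\lfloor\alpha p\rfloor}$, which gives the H\"{o}lder condition.

Let $J$ be a compact interval with $2^{-p-1}<|J|\leq2^{-p}$, divided into $2^{j}$ equal parts. A cylinder of order $p$ contains at most $2^{\alpha j+1}$ cylinders of order $p+j$, and each of the latter meets at most three parts of $J$. So $\sigma$ is nonconstant on at most $18\cdot2^{\alpha j}$ parts. As in the preceding proof, this yields
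\begin{equation*}
w_{\sigma}(\varepsilon)\geq2^{(1-\alpha)j}/18\qquad\text{whenever }\varepsilon<2^{-j-1}.
\end{equation*}

For the upper bound, let $N=2^{j}$ with $j\geq2$. Let $E$ be the set of sums $\sum_{i\leq j,\,i\notin S}e_{i}2^{-i}$ with $e_{i}\in\{0,1\}$. It has $k=2^{j-\lfloor\alpha j\rfloor}\leq2N^{1-\alpha}$ elements. The function
\begin{equation*}
\gamma(t)=\frac{1}{k}\sum_{e\in E}\sigma(t-e)
\end{equation*}
is the continuous distribution function of a variable in $[0,1]$ whose first $j$ binary digits are independent and uniform. Hence $\gamma$ fixes all the points $i/N$, $0\leq i\leq N$. Remark 2.2 with $\gamma_{l}=\gamma$ gives $w_{\sigma}(6/N)\leq2nN^{1-\alpha}+2$. \hfill$\square$

\bigskip

Step 2 does not use monotonicity, so every locally Lipschitz non-affine activation is universal at bounded width. By Corollary 3.4, the Lipschitz condition cannot be replaced here by a H\"{o}lder condition of any order less than 1.

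Finally, let $\mathbb{A}$ be a real algebra with identity and with basis $e_{0}=1,e_{1},\dots,e_{d-1}$. Let $\pi(x)$ be the coefficient of $e_{0}$ in $x$, and assume that the bilinear form $\pi(wx)$ is nondegenerate. The complex numbers, the quaternions and the octonions are examples. An \textit{$\mathbb{A}$-valued network} has the form (1.1), with inputs, weights and biases in $\mathbb{A}$ and with the split activation $\sum x_{i}e_{i}\mapsto\sum\sigma(x_{i})e_{i}$. Shallow networks of this kind were studied in \cite{Valle}.

\bigskip

\textbf{Corollary 3.5.} \textit{Let $\sigma$ be continuous and piecewise monotone. Then $\mathbb{A}$-valued networks of some bounded width are dense in $C(K,\mathbb{A}^{m})$ for all compact $K\subset\mathbb{A}^{n}$ if and only if $\sigma$ is neither affine nor uniformly flat. In this case width $d(n+2m)+2$ suffices.}

\bigskip

\textbf{Proof.} An $\mathbb{A}$-valued network of width $k$ is a real network of width $dk$, which gives necessity.

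Conversely, by nondegeneracy every real linear functional on $\mathbb{A}^{k}$ has the form $\pi(\sum w_{j}x_{j})$, as observed in \cite[Lemma 1]{Valle}. So the hidden layers of any real network with $dn$ inputs can be run, at the same width, in the $e_{0}$-components of an $\mathbb{A}$-valued network. It remains to remove the other components from the output.

Since $\sigma$ is continuous and not affine, $\Delta(t)=\sigma(t+b)-\sigma(t)$ is nonconstant for some $b\in\mathbb{R}$. This function has locally bounded variation. Fix $\delta>0$. Approximating its variation on a compact interval by a partition sum, we find $[a,a']$ on which the variation of $\Delta$ is less than $(1+\delta)|\Delta(a')-\Delta(a)|$. Put
\begin{equation*}
g(t)=\frac{\Delta(a+(a'-a)t)-\Delta(a)}{\Delta(a')-\Delta(a)},\qquad v(t)=\frac{V(t)+\delta t}{V(1)+\delta},
\end{equation*}
where $V(t)$ is the variation of $g$ on $[0,t]$. Then $0\leq V-g\leq\delta$ on $[0,1]$. Hence $v$ is a homeomorphism of $[0,1]$ with $|g-v|\leq4\delta$.

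Scale each of the $dm$ real components $f$ of the target into $[0,1]$. Then $|g(v^{-1}(f))-f|\leq4\delta$. By Theorem 2.1, a real network of width $d(n+m)+2$ approximates all the functions $a+(a'-a)v^{-1}(f)$ as closely as we wish.

For each output $u$ of this network, place two neurons in one more hidden layer. Let their arguments be $U+be_{0}$ and $U$, where $\pi(U)=u$. The difference of their values is exactly $\Delta(u)e_{0}$. Output weights that are real multiples of the $e_{i}$, together with an output bias, now recover each scaled component within $5\delta$. The last hidden layer has $2dm$ neurons, so the stated width suffices. \hfill$\square$

\bigskip

In particular, the complex activation $\mathcal{C}(\operatorname{Re}z)+i\,\mathcal{C}(\operatorname{Im}z)$ is not universal at any bounded width, although it is continuous and is neither holomorphic, nor antiholomorphic, nor $\mathbb{R}$-affine. Thus the differentiability assumption cannot be removed from the classification in \cite{GJM} either.

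\bigskip

\end{document}
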